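# Two iterations of MoDaH reach the minimax rate: a short proof

Claude

*Autonomous unpublished manuscript*

## Abstract

Single-cell datasets collected in different batches differ by technical shifts that must be removed before joint analysis. Cao and Ma (2025) proposed a hard-EM algorithm, MoDaH, for this task and showed that it attains the minimax rate in a Gaussian mixture model with batch effects. Their upper bound rests on a long contraction argument adapted from the theory of anisotropic clustering.

We give a short, self-contained proof that uses no contraction. The algorithm can misassign only those cells whose own noise is large, and this set of cells is the same at every iteration. The only probabilistic tools needed are the inequalities of Bernstein and Markov. The resulting theorem is stronger than the original: two iterations replace $\log n+1$, and the growth condition on the cluster means is dropped. We also prove the matching lower bound directly.

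## 1 Introduction

A single-cell study usually pools cells measured in several batches, and each batch leaves a technical signature that can be mistaken for biology. Harmony (Korsunsky et al., 2019), Seurat (Stuart et al., 2019) and LIGER (Welch et al., 2019) are widely used to remove it. Cao and Ma (2025) cast the task as an estimation problem, introduced the algorithm MoDaH, and showed that its error matches a minimax lower bound.

Their analysis of the algorithm follows Chen and Zhang (2024), who build on Lu and Zhou (2016) and Gao and Zhang (2022). It expands each comparison of fitted likelihoods into an ideal term and six remainders. The remainders are bounded one by one, using noise estimates that are uniform over subsets of cells. This yields a recursion that halves the excess error at each step, and the recursion is run $\log n$ times.

We replace this analysis with one observation. Ellipsoids of Mahalanobis radius $\mathrm{SNR}/2$ around the cluster centers of a batch do not overlap. Hence any nearly correct parameters classify a cell correctly when it lies in a slightly smaller ellipsoid around its own center. The remaining cells carry too little weight to spoil the next parameter update, and their proportion is already at the optimal rate.

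### 1.1 Model and Problem Formulation

**Model.** We use the setting of Cao and Ma (2025). There are $B$ batches of sizes $n_1,\dots,n_B$, with $n=\sum_b n_b$, and $K\ge2$ clusters. Cell $i$ of batch $b$ has an unknown label $a^*_{bi}\in[K]$, and $n_{bk}$ counts the cells of batch $b$ with label $k$. The observations are independent vectors in $\mathbb R^d$ with

$$
X_{bi}\sim\mathcal N(\mu^*_{bk},\Sigma^*_k)\quad\text{when }a^*_{bi}=k,\qquad \mu^*_{bk}=\mu^*_k+\beta^*_{bk}. \tag{1}
$$

The batch effects $\beta^*_{bk}$ are centered:

$$
\sum_b n_{bk}\beta^*_{bk}=0\qquad\text{for every }k. \tag{2}
$$

**Loss function.** An estimate $(a,\beta)$ corrects a cell by subtracting $\beta_{ba_{bi}}$ from it. Its loss is

$$
h(a,\beta,a^*,\beta^*)=\frac1n\sum_{b,i}\big\|\beta_{ba_{bi}}-\beta^*_{ba^*_{bi}}\big\|^2 .
$$

Norms are Euclidean for vectors and spectral for matrices.

**Asymptotic regime.** Let $\lambda_{\min}$ and $\lambda_{\max}$ be the smallest and largest eigenvalues among all the $\Sigma^*_k$. Throughout, $n\to\infty$ with

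$$
B,\ K,\ d,\ \lambda_{\max},\ 1/\lambda_{\min}=O(1). \tag{3}
$$

The means may vary with $n$.

Section 2 recalls the algorithm, Section 3 states the results, and Section 4 relates the argument to earlier work. The appendix contains complete proofs.

## 2 Methodology

MoDaH alternates between fitting the parameters and reassigning the cells.

**Algorithm 1 (MoDaH; Cao and Ma, 2025).** Start from an assignment $a^{(0)}$. For $t=1,2,\dots$, put $a=a^{(t-1)}$ and perform two updates.

1. Let $\hat n_{bk}$ and $\hat\mu_{bk}$ be the size and the sample mean of the group $\{X_{bi}:a_{bi}=k\}$ in batch $b$. With $w_{bk}=\hat n_{bk}/\sum_{b'}\hat n_{b'k}$, set
$$
\beta^{(t)}_{bk}=\hat\mu_{bk}-\sum_{b'}w_{b'k}\hat\mu_{b'k},\qquad
\hat\Sigma_k=\frac{\sum_b\sum_{i:a_{bi}=k}(X_{bi}-\hat\mu_{bk})(X_{bi}-\hat\mu_{bk})^\top}{\sum_b\hat n_{bk}} .
$$

2. Let $a^{(t)}_{bi}$ be a minimizer over $k$ of
$$
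Q_{bi}(k)=(X_{bi}-\hat\mu_{bk})^\top\hat\Sigma_k^{-1}(X_{bi}-\hat\mu_{bk})+\log|\hat\Sigma_k| .
$$

Ties are broken by any fixed rule. The algorithm stops when $a^{(t)}=a^{(t-1)}$. Further iterations would change nothing, so we regard the iterates as defined for all $t$.

## 3 Theoretical Results

We first record the geometric fact behind both bounds. We then state the lower bound, followed by the main result, which is the upper bound for Algorithm 1.

### 3.1 Preliminaries

Let $f_{bk}$ be the density of $\mathcal N(\mu^*_{bk},\Sigma^*_k)$, and let

$$
D_{bk}(y)=\big\|(\Sigma_k^*)^{-1/2}(y-\mu^*_{bk})\big\|
$$

be the Mahalanobis distance from $y$ to its center.

**Definition 1 (Signal-to-noise ratio).**

$$
\mathrm{SNR}=2\min_b\,\min_{k\ne k'}\,\min\{D_{bk}(y):\ f_{bk'}(y)\ge f_{bk}(y)\}.
$$

This is the SNR of Cao and Ma (2025, Definition 1). Substituting $y=\mu^*_{bk}+(\Sigma^*_k)^{1/2}x$ and taking logarithms turns the constraint into $x\in A_{b,k,k'}$ in their notation. (Their display of this set has the misprint $\mu^*_{bk'}-\mu^*_{bk'}$ for $\mu^*_{bk}-\mu^*_{bk'}$.)

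**Condition 1 (Regularity conditions).** The pair $(a^*,\beta^*)$ lies in the set $\mathcal S=\mathcal S(\alpha,\gamma,\Gamma)$ defined by

$$
\min_{b,k}n_{bk}\ge\alpha\max_{b,k}n_{bk},\qquad
\min_{b,\,k\ne k'}\|\beta^*_{bk}-\beta^*_{bk'}\|^2\ge\gamma,\qquad
\max_{b,k}\|\beta^*_{bk}\|^2\le\Gamma .
$$

Here $\alpha>0$ is fixed, while $\gamma$ and $\Gamma$ may depend on $n$. We write $m=\min_{b,k}n_{bk}$, so that $m\ge\alpha n/(BK)$.

The letters $c$ and $C$ denote positive constants that may change from line to line. They depend only on $\alpha$ and the bounds in (3). In the lower bound they may also depend on the bound for $1/\gamma$.

**Proposition 1.**

(i) For all $b$, $k\ne k'$ and $y\in\mathbb R^d$, we have $\max\{D_{bk}(y),D_{bk'}(y)\}\ge\mathrm{SNR}/2$.

(ii) For some $b$, $k\ne k'$ and $y$, this maximum is at most $\mathrm{SNR}/2+C$.

The upper bound uses part (i) and the lower bound uses part (ii). The proof takes a few lines and is in Appendix C.

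### 3.2 Minimax Lower Bound of Batch Correction

Since SNR depends on $\beta^*$, a minimax statement must say where it is evaluated. We fix the $\mu^*_k$ and $\Sigma^*_k$, and evaluate SNR at an arbitrary reference pair $(a^0,\beta^0)\in\mathcal S$ satisfying (2).

Let $\mathcal S_0$ consist of the pairs in $\mathcal S$ that have the same counts $n_{bk}$ as $a^0$, satisfy (2), and have $\max_{b,k}\|\beta^*_{bk}-\beta^0_{bk}\|\le m^{-1/2}$. Over $\mathcal S_0$ each $D_{bk}(y)$ moves by at most $Cm^{-1/2}$. By Proposition 1, SNR then moves by at most a constant.

**Theorem 1.** *Assume (3) and $1/\gamma=O(1)$. If $d=1$, assume also that $(a^0,s\beta^0)\in\mathcal S$ for some fixed positive $s\ne1$. If $\mathrm{SNR}\to\infty$, then*

$$
\inf_{(a,\beta)}\ \sup_{(a^*,\beta^*)\in\mathcal S_0}\mathbb E\,h(a,\beta,a^*,\beta^*)\ \ge\ \exp\Big(-(1+o(1))\frac{\mathrm{SNR}^2}{8}\Big)+\frac cn . \tag{4}
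$$

*If $\mathrm{SNR}=O(1)$, the left side is bounded away from zero for large $n$, and the extra assumption for $d=1$ is not needed.*

The proof is in Appendix A. Since $\mathcal S_0\subset\mathcal S$ and $c/n=\exp(-(1+o(1))\log n)$, this gives the bound of Cao and Ma (2025, Theorem 1).

**Remark 1.** The proviso for $d=1$ is absent from the original statement, although the original proof also starts from a pair with slack in the constraints. For the supremum over all of $\mathcal S$, any one pair that can be rescaled in this way is enough.

Some proviso is necessary. Take $d=1$, $B=K=2$, $\gamma=4$, $\Gamma=1$, unit variances, $\mu_1^*=0$ and $\mu_2^*=n$. Then every $\beta^*_{bk}$ equals $\pm1$. Thresholding at $n/2$ recovers the labels, and the signs of the group averages of $X_{bi}-\mu_k^*$ recover $\beta^*$, except with probability $Ce^{-cn}$. The risk is therefore exponentially small in $n$.

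### 3.3 High Probability Error Bounds for MoDaH

The quality of the initialization is measured by

$$
\ell(a,a^*)=\sum_{b,i}\big\|\mu^*_{ba_{bi}}-\mu^*_{ba^*_{bi}}\big\|^2 .
$$

**Theorem 2.** *Assume (1)–(3), Condition 1 and $\mathrm{SNR}\to\infty$. Suppose that for some sequence $\tau_n=o(n)$, we have $\ell(a^{(0)},a^*)\le\tau_n$ with probability at least $1-\eta$. Then for large $n$, with probability at least $1-\eta-n^{-1}-e^{-\mathrm{SNR}}$, all iterates of Algorithm 1 are well defined and*

$$
h(a^{(t)},\beta^{(t)},a^*,\beta^*)\ \le\ \max\{\Gamma,1\}\exp\Big(-(1+o(1))\frac{\mathrm{SNR}^2}{8}\Big)+\frac{C\log n}{n} \tag{5}
$$

*for all $t\ge2$. The $o(1)$ term is deterministic and does not depend on $t$.*

**Remark 2.** Theorem 2 contains Theorem 2 of Cao and Ma (2025), because $C\log n/n=\exp(-(1+o(1))\log n)$. Their statement covers $t\ge\log n+1$ and has $7n^{-1}$ in place of $n^{-1}$. It also assumes $\log\Omega=o(\omega)$, where $\Omega=\max_{b,k}\|\mu^*_{bk}\|^2$ and $\omega=\min_{b,k\ne k'}\|\mu^*_{bk}-\mu^*_{bk'}\|^2$. In both statements, $a^{(0)}$ may depend on the data in any way.

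The rates in (4) and (5) agree, up to factors $1+o(1)$ in the exponents, when $\log\max\{\Gamma,1\}=o(\mathrm{SNR}^2)$.

The proof is in Appendix B. It charges each misassigned cell the larger of its squared Mahalanobis distances to the right center and to the wrong one. A small total charge makes the fitted parameters accurate. Accurate parameters force the charge of each cell misassigned in the next round to be essentially its own squared noise. The new total is then bounded by a chi-squared tail sum that does not involve the algorithm.

## 4 Discussion

**The connection with earlier work.** The model, the algorithm and the rate are due to Cao and Ma (2025), and the form of the SNR is due to Chen and Zhang (2024). We use no lemma from either paper, but several of our ingredients have precedents.

Touching ellipsoids underlie the minimax linear rule of Anderson and Bahadur (1962). Huang and Gu (2025) describe their SNR through this picture and bound the error of the rule with known parameters by the radial Gaussian tail. For their iterates they use contraction over order $\log n$ steps.

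The principle that a point misassigned by accurate centers must be far from its own center appears in the analysis of $k$-means by Kumar and Kannan (2010). Dasgupta and Schulman (2007) showed that two rounds of a variant of EM suffice for well separated spherical mixtures. Applying Markov's inequality at level $e^{-\mathrm{SNR}}$ is standard in this literature (Lu and Zhou, 2016; Gao and Zhang, 2022).

What we add is the charge $R(a)$ of Appendix B and its bound by a single tail sum. The charge controls counts, means and covariances together. Its bound holds simultaneously for all accurate parameter values and keeps the sharp constant $1/8$. This removes the six remainders, the comparison with an ideal classifier, the concentration bounds over subsets of cells, and the recursion.

Our lower bound keeps Cao and Ma's division into a clustering term and a two-point estimation term. The clustering term is usually reduced to testing single labels (Chen and Zhang, 2024; Dreveton et al., 2024). We use the classical maximal coupling of two densities instead. This keeps the counts $n_{bk}$ fixed and so preserves (2).

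**Potential future works.** The radial tail bound costs a factor of order $\mathrm{SNR}^{d+2}$, and the argument needs parameter estimates that are consistent in norm. Both are harmless under (3). We make no claim for growing $d$ or $K$, which the contraction method can handle for isotropic mixtures (Gao and Zhang, 2022). It would be useful to know how far the present argument extends in that direction.

# Appendix

## A Proof of Theorem 1

Write $H$ for the left side of (4), and take $n$ large.

**Step 1: the clustering term.** Take $b,k,k',y$ from Proposition 1(ii) at the reference pair. Put $g=\min\{f_{bk},f_{bk'}\}$ and $q=\int g$. On the unit ball around $y$, both Mahalanobis distances are at most $\mathrm{SNR}/2+C$. Integrating over this ball gives

$$
q\ge c\exp\Big(-\tfrac12(\mathrm{SNR}/2+C)^2\Big). \tag{6}
$$

Choose $m$ cells of batch $b$ with $a^0$-label $k$ and $m$ with $a^0$-label $k'$. Permute these $2m$ labels uniformly at random, and keep $\beta^*=\beta^0$. This defines a prior on $\mathcal S_0$.

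The $2m$ observations can be generated as follows. Independently of the labels and of the other cells, call each cell *ambiguous* with probability $q$, and in that case draw it from $g/q$. Otherwise draw it from $(f_{bk}-g)/(1-q)$ or $(f_{bk'}-g)/(1-q)$, according to its label. The numbers $N$ and $N'$ of ambiguous cells with labels $k$ and $k'$ are independent $\mathrm{Binomial}(m,q)$ variables.

Reveal to the estimator which cells are ambiguous and the labels of all other cells. This can only lower the Bayes risk, and it determines $N$ and $N'$. Given this information and the data, all arrangements of the remaining labels are equally likely. Each ambiguous cell thus has label $k$ with probability $N/(N+N')$.

Any estimate of the batch effect of such a cell has conditional mean squared error at least the conditional variance, which is at least $\gamma NN'/(N+N')^2$. The total over the $N+N'$ ambiguous cells is at least $\frac\gamma2\min\{N,N'\}$. Moreover,

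$$
\mathbb E\min\{N,N'\}=mq-\tfrac12\mathbb E|N-N'|\ge mq-\sqrt{mq/2},
$$

because $\mathbb E(N-N')^2\le2mq$. Since $m\ge cn$, it follows that

$$
H\ge cq\qquad\text{whenever }mq\ge1. \tag{7}
$$

**Step 2: the estimation term.** We first find $\beta^1$ with $(a^0,\beta^1)\in\mathcal S_0$ and

$$
\sum_{b,k}n_{bk}\|\beta^1_{bk}-\beta^0_{bk}\|^2=1. \tag{8}
$$

The longest vector $\beta^0_{bk}$ has squared norm at least $\gamma/4$. If $d\ge2$, rotate all the $\beta^0_{bk}$ by a common angle, running from $0$ to $\pi$, in a two-dimensional subspace containing that vector. If $d=1$, multiply them by a common factor running from $1$ to $s$.

Both paths stay in $\mathcal S$ and preserve (2). At the end of the path, the sum in (8) is at least $m\gamma$ or $(s-1)^2m\gamma/4$, respectively, and so exceeds $1$. By continuity some point on the path satisfies (8), and (8) places that point in $\mathcal S_0$.

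For $\nu=0,1$, let $\theta_\nu\in\mathbb R^{nd}$ list the batch effects of all cells under $(a^0,\beta^\nu)$, and let $p_\nu$ be the density of the data. By (8), $\|\theta_1-\theta_0\|=1$. So $p_0$ and $p_1$ are Gaussian with the same covariance, and their means are at Mahalanobis distance at most $\lambda_{\min}^{-1/2}$. With $\Phi$ the standard normal distribution function,

$$
\int\min\{p_0,p_1\}\ge2\Phi\big(-\tfrac12\lambda_{\min}^{-1/2}\big)\ge c.
$$

Every vector $\hat\theta$ satisfies $\|\hat\theta-\theta_0\|^2+\|\hat\theta-\theta_1\|^2\ge\frac12$. The two risks of any estimator therefore add up to at least $\frac1{2n}\int\min\{p_0,p_1\}$. Hence $H\ge c/n$.

**Conclusion.** If $mq<1$, then $q\le C/n$. So (7) and Step 2 give $H\ge c(q+1/n)$ in all cases, and (6) yields (4). If $\mathrm{SNR}=O(1)$, then $q$ is bounded away from zero by (6), and (7) alone gives the last claim. ∎

## B Proof of Theorem 2

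Write $j=(b,i)$ for a cell, and put $D_j(k)=D_{bk}(X_j)$. The size of the cell's noise is $Z_j=D_j(a^*_j)$, and $Z_j^2\sim\chi^2_d$. For an assignment $a$, define

$$
M_j(a)=\max\{D_j(a_j),Z_j\},\qquad R(a)=\frac1n\sum_{j:\,a_j\ne a_j^*}M_j(a)^2 .
$$

We take $n$ large throughout. How large never depends on the data, on $a$ or on $t$. By Proposition 1(i),

$$
M_j(a)\ge\mathrm{SNR}/2\ge1\qquad\text{whenever }a_j\ne a^*_j. \tag{9}
$$

In particular, $a$ misassigns at most $nR(a)$ cells. Set

$$
\delta=\big(\tau_n/n+n^{-1/3}+\mathrm{SNR}^{-2}\big)^{1/3},\qquad
r=\sqrt{1-\delta}\ \frac{\mathrm{SNR}}2,\qquad
W=\frac1n\sum_jZ_j^2\,\mathbb I\{Z_j\ge r\}.
$$

Note that $\delta\to0$. We will show that $R(a^{(t)})\le2W$ for every $t\ge1$.

**Step 1: two tail bounds.** Collect the count and the first two moments of each group in the matrix

$$
G_{bk}(a)=\frac1{n_{bk}}\sum_{i:\,a_{bi}=k}\begin{pmatrix}1\\X_{bi}-\mu^*_{bk}\end{pmatrix}\begin{pmatrix}1\\X_{bi}-\mu^*_{bk}\end{pmatrix}^{\!\top}.
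$$

We use Bernstein's inequality in the following form (Vershynin, 2018, Section 2.8). If $\bar Y$ is the average of $N$ independent copies of $Y$ and $\mathbb Ee^{|Y|/L}\le2$, then $\mathbb P(|\bar Y-\mathbb EY|\ge Lx)\le2e^{-c_0Nx^2}$ for $0\le x\le1$, where $c_0>0$ is an absolute constant.

Each entry of $G_{bk}(a^*)$ is such an average, with $N=n_{bk}\ge cn$. Its terms are bounded in absolute value by $1+\lambda_{\max}Z_j^2$, so we may take $L=C$. A union bound over the $BK(d+1)^2$ entries shows that, with probability at least $1-1/n$,

$$
\xi:=\max_{b,k}\big\|G_{bk}(a^*)-\operatorname{diag}(1,\Sigma^*_k)\big\|\le C\sqrt{\frac{\log n}{n}}. \tag{10}
$$

Next, differentiating the chi-squared moment generating function gives $\mathbb E[Z_j^2e^{xZ_j^2}]=d(1-2x)^{-d/2-1}$ for $x<\frac12$. With $x=(1-r^{-2})/2\ge0$, we get

$$
\mathbb EW\le e^{-xr^2}\,\mathbb E\big[Z_j^2e^{xZ_j^2}\big]=d\,r^{d+2}e^{(1-r^2)/2}.
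$$

By Markov's inequality, with probability at least $1-e^{-\mathrm{SNR}}$,

$$
W\le e^{\mathrm{SNR}}\,d\,r^{d+2}e^{(1-r^2)/2}=\exp\Big(-(1+o(1))\frac{\mathrm{SNR}^2}8\Big). \tag{11}
$$

From now on we work on the event where (10), (11) and $\ell(a^{(0)},a^*)\le\tau_n$ all hold. It has the probability claimed in the theorem. On it, each of $\xi$, $W$ and $\ell(a^{(0)},a^*)/n$ is at most $\delta^3$. The rest of the proof is deterministic.

**Step 2: the initial assignment.** Let $j$ be misassigned by $a^{(0)}$, and put $\Delta_j=\|\mu^*_{ba_j^{(0)}}-\mu^*_{ba^*_j}\|$. The triangle inequality gives $M_j(a^{(0)})\le C(\Delta_j+Z_j)$. Proposition 1(i) with $y=\mu^*_{ba^*_j}$ gives $r\le\mathrm{SNR}/2\le C\Delta_j$. Hence

$$
M_j(a^{(0)})^2\le C\big(\Delta_j^2+Z_j^2\,\mathbb I\{Z_j\ge r\}\big).
$$

Summing over the misassigned cells yields

$$
R(a^{(0)})\le C\big(\ell(a^{(0)},a^*)/n+W\big)\le C\delta^3\le\delta^2. \tag{12}
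$$

**Step 3: the parameter update.** Let $a$ be any assignment with $R(a)\le\delta^2$, and run one iteration from it.

The sums defining $G_{bk}(a)$ and $G_{bk}(a^*)$ differ only in misassigned cells $j$ of batch $b$ with $k\in\{a_j,a^*_j\}$. By (9), such a cell contributes a matrix of norm $1+\|X_j-\mu^*_{bk}\|^2\le CM_j(a)^2$. Since $n_{bk}\ge cn$,

$$
G_{bk}(a)=\begin{pmatrix}p&v^\top\\v&V\end{pmatrix}\quad\text{with}\quad|p-1|+\|v\|+\|V-\Sigma^*_k\|\le C\big(R(a)+\xi\big).
$$

In particular $p=\hat n_{bk}/n_{bk}\ge\frac12$, so the group is nonempty. Its sample mean is $\mu^*_{bk}+v/p$, and its sample covariance is $V/p-vv^\top/p^2$. The matrix $\hat\Sigma_k$ is the average of these covariances over $b$, with weights $w_{bk}$. Therefore, for all $b$ and $k$,

$$
\|\hat\mu_{bk}-\mu^*_{bk}\|+\|\hat\Sigma_k-\Sigma^*_k\|\le C\big(R(a)+\xi\big)\le C\delta^2. \tag{13}
$$

**Step 4: the assignment update.** By (13), the eigenvalues of $\hat\Sigma_k$ lie in $[\lambda_{\min}/2,2\lambda_{\max}]$, and $\|\hat\Sigma_k^{-1}-(\Sigma_k^*)^{-1}\|\le C\delta^2$. With $u=X_j-\mu^*_{bk}$ and $e=\hat\mu_{bk}-\mu^*_{bk}$,

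$$
Q_j(k)-D_j(k)^2=u^\top\big(\hat\Sigma_k^{-1}-(\Sigma^*_k)^{-1}\big)u-2e^\top\hat\Sigma_k^{-1}u+e^\top\hat\Sigma_k^{-1}e+\log|\hat\Sigma_k| .
$$

Using $2\|u\|\le1+\|u\|^2$ and $\|u\|\le CD_j(k)$, we obtain for all $j$ and $k$

$$
\big|Q_j(k)-D_j(k)^2\big|\le C\delta^2D_j(k)^2+C. \tag{14}
$$

Let $a^+$ be the new assignment. Suppose that it misassigns $j$, and write $M=M_j(a^+)$. Then $Q_j(a_j^+)\le Q_j(a^*_j)$, so (14) gives

$$
M^2-Z_j^2=\max\big\{D_j(a_j^+)^2-Z_j^2,\ 0\big\}\le C\delta^2M^2+C\le\delta M^2 .
$$

The last inequality holds because $1\le4M^2/\mathrm{SNR}^2\le4\delta^3M^2$ by (9). Using (9) once more,

$$
Z_j^2\ge(1-\delta)M^2\ge r^2 .
$$

So every cell misassigned by $a^+$ is counted in $W$, and its charge $M^2$ is at most $2Z_j^2$. Thus $R(a^+)\le2W\le\delta^2$, and Steps 3 and 4 apply again to $a^+$. Starting from (12), all iterates are well defined and

$$
R(a^{(t)})\le2W\qquad\text{for all }t\ge1. \tag{15}
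$$

**Step 5: the loss.** Let $t\ge2$, so that $\beta^{(t)}$ is computed from an assignment $a=a^{(t-1)}$ with $R(a)\le2W$. By (1),

$$
\beta^{(t)}_{bk}-\beta^*_{bk}=(\hat\mu_{bk}-\mu^*_{bk})-\sum_{b'}w_{b'k}(\hat\mu_{b'k}-\mu^*_{b'k})-\sum_{b'}w_{b'k}\beta^*_{b'k}.
$$

By (13), the first two terms have norm at most $C(W+\xi)$. By (2), the last sum equals

$$
\frac{\sum_{b'}(\hat n_{b'k}-n_{b'k})\beta^*_{b'k}}{\sum_{b'}\hat n_{b'k}} .
$$

Its norm is at most $C\sqrt\Gamma\,W$, because $a$ misassigns at most $2nW$ cells and the denominator is at least $m/2$.

Finally, by (15), $a^{(t)}$ also misassigns at most $2nW$ cells, and any two true batch effects are at squared distance at most $4\Gamma$. Since $W\le1$,

$$
h(a^{(t)},\beta^{(t)},a^*,\beta^*)\le2\max_{b,k}\|\beta^{(t)}_{bk}-\beta^*_{bk}\|^2+16\,\Gamma W\le C\max\{\Gamma,1\}\,W+C\xi^2 .
$$

Substituting (10) and (11) gives (5). ∎

## C Proof of Proposition 1

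(i) At the point $y$, one of the two densities is at least as large as the other. If $f_{bk'}(y)\ge f_{bk}(y)$, then $D_{bk}(y)\ge\mathrm{SNR}/2$ by Definition 1. Otherwise, exchanging $k$ and $k'$ gives $D_{bk'}(y)\ge\mathrm{SNR}/2$.

(ii) Each constraint set in Definition 1 is closed. It is also nonempty, since both densities integrate to one. So the minimum is attained at some $b,k,k',y$. There $D_{bk}(y)=\mathrm{SNR}/2$, and the inequality $f_{bk'}(y)\ge f_{bk}(y)$ reads

$$
D_{bk'}(y)^2\le D_{bk}(y)^2+\log|\Sigma^*_k|-\log|\Sigma^*_{k'}| .
$$

The right side is at most $\mathrm{SNR}^2/4+C$, and taking square roots completes the proof. ∎
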